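# Length Independent Generalization for Simple RNNs without Stability or Saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

The known generalization bounds for Recurrent Neural Networks (RNNs) that do not degrade with the length of the data require the network to damp perturbations, through small weights or saturation. We show that no such property is needed when every position of a sequence is labelled. Consider a compact class of generic tanh Simple RNNs whose input dimension is at least their hidden dimension. Let the data follow an arbitrary distribution of bounded sequences, smoothed by Gaussian noise of any fixed variance and labelled by a network of the class. We prove that a number of sequences independent of their length suffices for every network that fits them to be accurate. The target may be chaotic, and its hidden state is never observed. We also exhibit a class covered by this theorem for which sparse labels do not suffice and for which the PAC-Bayes complexity grows at least linearly with the length.

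## 1 INTRODUCTION

A recurrent network uses the same parameters on sequences of every length $T$, so one may hope that the number of sequences needed to learn it does not depend on $T$. In the worst case this is false: with one label per sequence, the sample complexity of sigmoidal RNNs is at least linear in $T$ (Koiran and Sontag, 1998; Fathollah Pour and Ashtiani, 2023).

Length independent bounds have therefore been sought by restricting the dynamics. Chen et al. (2020) obtain one for contractive networks. Mitarchuk et al. (2024) go beyond contraction for Simple RNNs (SRNs), by showing that saturated activations can compensate for large weights. In both cases a small change of the parameters has a small effect at all times. This leaves out the networks that amplify perturbations, for which predicting $T$ steps may require knowing the weights to exponentially small precision.

In this work we prove length independent generalization without restricting the dynamics. The setting is sequence labelling: each position carries one binary label, produced by a target network. The inputs follow any distribution of bounded sequences, with no stationarity or mixing assumption, perturbed by Gaussian noise. The weights only have to satisfy rank and non-vanishing conditions.

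The reason is that instability affects training and testing alike. If a small error in the weights is amplified on test sequences, then it is amplified on training sequences, where it produces many wrong labels. The difficulty is to make this hold simultaneously for exponentially many candidates with a bounded number of sequences. We do so by showing that a single statistic of the input decides, for all directions of the parameter space at once, whether an error of a given size is harmless or exposed.

Section 2 gives the definitions. Section 3 states the results and Section 4 outlines their proofs. Section 5 discusses limitations and related works, and Section 6 concludes. Complete proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. Logarithms are natural. The functions $\tanh$ and $\operatorname{sech}^2=\tanh'$ act on vectors coordinatewise.

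### 2.2 Simple Recurrent Networks

A SRN with parameters $P=(U,W,b,v,c)$ reads $x_1,\dots,x_T\in\mathbb R^u$. Starting from $h_0=0\in\mathbb R^d$, it computes

$$q_t=Wh_{t-1}+b,\qquad z_t=Ux_t+q_t,\qquad h_t=\tanh z_t,\qquad o_t=v\cdot h_t+c.$$

Its label at time $t$ is $y_t^P=\operatorname{sign}o_t$. We call $q_t$ the *drive*, $o_t$ the *score*, and $\theta=(U,W,b)$ the *recurrent parameters*. We normalize $\|v\|=1$ and assume $u\ge d\ge3$.

**Definition 2.1 (Non-degenerate SRN).** *A SRN is non-degenerate if $U$ has rank $d$, $W$ is invertible, $W$ and $v$ have no zero entry, and $|c|<\|v\|_1$.*

The last condition says that the label is not constant. The others exclude a set of measure zero. None of them limits $\|W\|$.

### 2.3 Supervised Labelling Setting

**Definition 2.2 (Smoothed distribution).** *A distribution $\mathcal D$ on sequences of length $T$ is $(B,\sigma)$-smoothed if $x_t=a_t+\sigma g_t$, where the tokens $(a_1,\dots,a_T)$ have an arbitrary joint law with $\|a_t\|\le B$, and the $g_t$ are standard Gaussian vectors, independent of each other and of the tokens.*

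The noise is part of the data. The target and the learner both see $x_t$, and all networks are deterministic.

**Definition 2.3 (Expected and empirical loss).** *Given a target $P$, the expected loss of $P'$ is*

$$L(P')=\mathbb E_{\mathcal D}\Big[\frac1T\,\#\{t\le T: y_t^{P'}\ne y_t^P\}\Big].$$

*The empirical loss $\widehat L(P')$ is the corresponding average over $m$ independent sequences drawn from $\mathcal D$.*

## 3 MAIN RESULTS

### 3.1 A Length Independent Bound for All Non-degenerate SRNs

**Theorem 3.1 (Length independent generalization).** *Let $\mathcal H$ be a compact set of non-degenerate SRNs, and let $B,\sigma,\varepsilon>0$. There exist $M<\infty$ and $\eta>0$, depending only on $\mathcal H,B,\sigma,\varepsilon$, with the following property.*

*For every length $T$, every $(B,\sigma)$-smoothed distribution, every target $P\in\mathcal H$, every $\delta\in(0,1)$ and every $m\ge M\log(2/\delta)$, with probability at least $1-\delta$,*

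$$\forall P'\in\mathcal H,\qquad \widehat L(P')\le\eta\ \Longrightarrow\ L(P')\le\varepsilon .$$

The theorem applies to any training procedure that fits the data within $\mathcal H$. It also covers empirical risk minimization after an adversary has changed a fraction $\eta/2$ of the labels.

### 3.2 Limits of Sparse Labels and of PAC-Bayes Bounds

One might suspect that smoothing makes every network stable. The next result shows that it does not.

**Theorem 3.2 (Chaotic SRNs).** *There are a class $\mathcal H$ as in Theorem 3.1, a smoothed distribution with i.i.d. tokens, and $\varepsilon_0,\kappa_0>0$ such that the following holds for all large $T$.*

*(a) Every learner that reads at most $\kappa_0T/2$ labels in total, at positions of its choice, has loss at least $\varepsilon_0/2$ with probability at least $1/2$ for some target in $\mathcal H$.*

*(b) For every prior $\pi$ there is a target in $\mathcal H$ such that every posterior $\mathcal Q$ with $\mathbb E_{P'\sim\mathcal Q}L(P')\le\varepsilon_0/4$ satisfies $KL(\mathcal Q\|\pi)\ge\kappa_0T/2-\log2$.*

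On this class, learning from last labels takes $\Omega(T)$ sequences. So does certifying a small loss through a bound with complexity term $KL/m$. By Theorem 3.1, a bounded number of fully labelled sequences is nevertheless enough.

## 4 SKETCH OF PROOFS

### 4.1 Excess Expansion

Cut time into $n=\lfloor T/k\rfloor$ blocks of a large fixed length $k$. Let $d_j$ be the logarithm of the norm of the target's Jacobian over block $j$. For $H>0$, define the *excess expansion*

$$V_H=\max_{\mathcal I}\ \sum_{I\in\mathcal I}\Big(\sum_{j\in I}d_j-H\Big),\tag{1}$$

where $\mathcal I$ ranges over the families, possibly empty, of disjoint intervals of blocks.

A parameter error $e^{-H}$ becomes visible after an expansion by $e^H$. Hidden states are bounded, so any further expansion must be absorbed by the nonlinearity, and $V_H$ measures this surplus. It depends on the target and on the input, but not on the candidate.

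### 4.2 Close and Distant Candidates

If $V_H\le k^{0.1}n$, a candidate within $e^{-H}$ of the target makes few mistakes on average (Proposition A.8). The main step is a synchronization estimate. Up to a small error, any two trajectories approach each other as fast as the best contraction of the linearized dynamics, even when they start far apart. Moreover, the noise makes the logarithmic expansion fluctuate by $\sqrt k$ over a block. Two trajectories therefore cannot stay far apart for long without producing a surplus.

If $V_H>k^{0.1}n$, a candidate at distance at least $e^{-H}$ makes $\Omega(T)$ mistakes, except with probability $e^{-\Omega(T)}$ (Proposition A.9). Since $W$ has no zero entry, every small deviation grows almost as fast as the norm of the Jacobian. The surplus can only be absorbed while the deviation is large, and a large deviation changes a label with constant probability.

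### 4.3 Uniformity over the Class

Take the smallest $H$ for which $V_H>k^{0.1}n$ has probability at most $\varepsilon$. Candidates within $e^{-H}$ of the target are accurate. All others are exposed on about $\varepsilon m$ training sequences, and escape with probability $e^{-\Omega(\varepsilon mT)}$. The class has an adequate net of size $e^{O(T)}$, so $T$ cancels in the union bound.

## 5 DISCUSSION AND RELATED WORKS

Theorem 3.1 shows that stability is not necessary for length independence. It has several limitations. The labels must come from the class, up to a small corruption. The loss is an average over positions, so nothing is claimed about the last label alone. We assume $u\ge d$ and give no efficient algorithm. Finally, $M$ is obtained in part by compactness and is not explicit. The bounds of Mitarchuk et al. (2024) are explicit and allow arbitrary labels, so they remain preferable in the stable and $\beta$-saturated regimes.

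We do not compare with their desynchronised regime, because their Theorem 3.4 fails as stated. Let $r>0$ solve $r=\tanh(10r)$, and consider three neurons with $h_0=(0,0,r)$ and

$$h_t=\tanh\big(2h_{t-1}[2]+10+10h_{t-1}[3]/r,\ \ 2h_{t-1}[1]+10-10h_{t-1}[3]/r,\ \ -10h_{t-1}[3]\big).$$

The hypotheses hold with $F=2$ and $\beta=0.999$. The first two neurons saturate in turn, while the unsaturated one carries the value $0$. Adding any $\epsilon>0$ to their biases makes this value follow $s\mapsto\tanh(2s+\epsilon)$ and eventually exceed $0.95$. The claimed bound on the deviation is below $1/2$ for small $\epsilon$.

Other length independent bounds assume stability or contraction (Eringis et al., 2023; Rácz et al., 2024; Mohri, 2026). The closest result without stability is that of Fathollah Pour and Ashtiani (2023). They add noise inside the network, average it out, and obtain an agnostic sample complexity logarithmic in $T$. Here the noise is observed, as in smoothed analysis (Spielman and Teng, 2004), so sensitivity to the weights persists.

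Intermediate labels are known to help in autoregressive learning (Joshi et al., 2025), where they remove the dependence on the horizon (Hanneke et al., 2026; Li, 2026). Those bounds scale with the dimension of the next-token class. For a SRN that dimension itself grows with $T$, because the state is hidden. Ebrahimi et al. (2026) observe empirically that intermediate supervision lets recurrent models learn from fewer sequences as the length increases.

Several ingredients of the proof have classical sources. The link between contraction and synchronization was studied for stationary random systems by Le Jan (1987) and Baxendale (1991). Lemma A.6 is a finite-time statement of this kind for arbitrary tokens. That all directions grow at the top rate goes back to Furstenberg (1963). The statistic (1) is an upward truncated variation (Łochowski, 2011). Balancing instability against an information rate is familiar in control (Sahai and Mitter, 2006). Our identifiability argument follows Sussmann (1992) and Albertini and Sontag (1993).

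## 6 CONCLUSION

On smoothed data labelled at every position, non-degenerate SRNs generalize from a number of sequences that does not depend on their length, whatever their dynamics. Natural next steps are an explicit rate, an agnostic version, and a guarantee that the whole label sequence is correct.

---

# APPENDIX

## A MAIN THEOREMS

Section A.1 contains the building blocks, Section A.2 proves the theorems, and Section A.3 proves two elementary estimates.

The letter $C$ denotes constants depending only on $\mathcal H,B,\sigma$, whose value may change between occurrences. The integer $k$ is always larger than such a constant, and $o(1)$ refers to $k\to\infty$, uniformly in all other data.

Let $R_0=\max_{\mathcal H}(\sqrt d\|W\|+\|b\|)$. In Section A.1 the tokens are fixed and the initial drive is any vector with $\|q_1\|\le R_0$. Every lemma can therefore be applied from any time on, conditionally on the tokens and on the past. We append further inputs when the notation requires them.

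### A.1 Auxiliary Lemmas

Along the trajectory of the target, put

$$\Lambda_t=\operatorname{Diag}(\operatorname{sech}^2z_t),\quad J_t=W\Lambda_t,\quad \Phi(s,t)=J_{t-1}\cdots J_s,\quad N(s,t)=\|\Phi(s,t)\|,$$

with $\Phi(s,s)=I$. Since $W$ is invertible,

$$\|J_t\|\le C,\qquad\|J_t^{-1}\|\le e^{C(1+\|z_t\|)}.\tag{2}$$

Append to the rows of $U$ an orthonormal basis of $\ker U$, and call the resulting invertible matrix $\bar U$. The vector $\zeta_t=\bar Ux_t+(q_t,0)$ has $z_t$ as its first $d$ coordinates.

The sequence $(\zeta_t)$ is a Markov chain. Its transitions are Gaussian, with bounded mean and a fixed covariance whose eigenvalues lie in $[1/C,C]$. Changing the mean changes the density at $\zeta$ by a factor of at most $w(\zeta)=e^{C(1+\|\zeta\|)}$, and $\mathbb Ew(\zeta_t)\le C$. Bayes' formula gives two facts.

**(G1)** Given $\zeta_t,\zeta_{t+1},\dots$, the law of $(\zeta_1,\dots,\zeta_{t-1})$ is within a factor $w(\zeta_t)$ of its unconditional law.

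**(G2)** Let $j\le4$. Given all the other vectors, the density of $(\zeta_{t-j},\dots,\zeta_{t-1})$ is at most $Cw(\zeta_t)\prod_i e^{-\|\zeta_i\|^2/C}$. On any fixed compact set it is at least $1/(Cw(\zeta_t))$.

#### A.1.1 On the Linearized Dynamics

The *defect* of a triple $s\le\tau\le t$ is $N(s,\tau)N(\tau,t)/N(s,t)\ge1$. It equals $1$ when $\tau\in\{s,t\}$.

**Lemma A.1 (Small defects).** *Let $s<\tau<t$. Given all vectors except $\zeta_{\tau-1},\zeta_\tau$, the defect exceeds $y$ with probability at most $Cw(\zeta_{\tau+1})y^{-1/4}$.*

*Proof.* Write $\Phi(s,t)=A\Lambda_\tau W\Lambda_{\tau-1}A'$, where $A,A'$ are fixed by the conditioning. Its entries have the form $\sum_{i,j}A_{ai}\lambda_iW_{ij}\lambda'_jA'_{jb}$, where $\lambda,\lambda'$ are the diagonals of $\Lambda_\tau,\Lambda_{\tau-1}$.

Apply Lemma A.10 to the variable $\lambda_i$, and then to $\lambda'_j$ in the coefficient of $\lambda_i$. By (G2), outside probability $Cw(\zeta_{\tau+1})\sqrt\rho$, every entry is at least $\rho^2$ times each of its terms in absolute value. Since $\min|W_{ij}|\ge1/C$, the largest of all these terms is at least $N(s,\tau)N(\tau,t)/C$. Take $\rho^2=C/y$. □

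**Lemma A.2 (Spread of the expansion).** *Let $j=t-s\ge1$ and $G(y)=\mathbb P(\log N(s,t)\le y)$.*

*(a) An interval of length $l\ge1$ contains $\log N(s,t)$ with probability at most $Cl/\sqrt j$.*

*(b) If $j\ge\log^8k$, then $G(y-\log^2k)\ge G(y)/2-k^{-20}$ for all $y$.*

*Proof.* Define a law $\mu$ as follows. Draw $\zeta$ uniformly in $[1,2]^u$ and toss a fair coin. On heads, increase each of the first $d$ coordinates so that its $\operatorname{sech}^2$ is divided by $10$. This law has a bounded density and compact support.

Condition on the vectors at odd times, so that those at even times become independent. If $\tau$ is even and $\|\zeta_{\tau+1}\|\le1$, then by (G2) the law of $\zeta_\tau$ dominates $\mu/C$. We may thus sample $\zeta_\tau$ from $\mu$ with probability $1/C$, and from a residual law otherwise.

Each odd vector has norm at most $1$ with probability at least $1/C$ given its past. Hence the number $\nu$ of times in $[s,t)$ sampled from $\mu$ is at least $j/C$, outside probability $Ce^{-j/C}$. Given everything but the coins, $\log N(s,t)$ is a constant minus $\log10$ times a $\mathrm{Bin}(\nu,1/2)$ variable.

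The binomial probabilities $p_i$ are at most $C/\sqrt\nu$, which gives (a). For (b), the identity $p_{i+1}/p_i=(\nu-i)/(i+1)$ gives $p_{i+D}\ge p_i/2$ whenever $0\le D\le\log^2k$, $|i-\nu/2|\le\sqrt\nu\log k$ and $\nu\ge j/C$. The other values of $i$ have total mass at most $2e^{-2\log^2k}$. Sum over the relevant tail. □

For a direction $\Delta=(\Delta U,\Delta W,\Delta b)$ and a fixed vector $E_1$, the derivative of the drive obeys

$$E_{t+1}=J_t(E_t+\Delta U\,x_t)+\Delta W\,h_t+\Delta b.\tag{3}$$

**Lemma A.3 (Every direction is amplified).** *If $(E_1,\Delta)\neq0$, then*

$$\Xi=\log_+\frac{N(1,k+1)\,(\|E_1\|+\|\Delta\|)}{\|E_{k+1}\|}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le C.$$

*Proof.* Let $D=\Delta U\bar U^{-1}$, let $D_0$ consist of its first $d$ columns, and put $F_t=E_t-D_0q_t$. Then

$$F_{t+1}=J_t(F_t+D\zeta_t)+Ah_t+a,\qquad A=\Delta W-D_0W,\quad a=\Delta b-D_0b,$$

and $\|(F_1,D,A,a)\|\ge(\|E_1\|+\|\Delta\|)/C$.

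Fix $\zeta_5,\zeta_6,\dots$ and let $K=\Phi(5,k+1)W$. Each entry of $E_{k+1}$ belongs to the space of Lemma A.11, in the $4u$ coordinates of $\zeta_1,\dots,\zeta_4$. Moreover,

$$E_{k+1}=K\Lambda_4W\Lambda_3F_3+(\text{a term not involving }\zeta_1,\zeta_2).$$

The $j$-th entry of $F_3$ has, among others, the following coefficients on non-constant basis functions:

| Basis function | Coefficient |
|---|---|
| $\operatorname{sech}^2(z_2[l])\,\zeta_2[p]$ | $W_{jl}D_{lp}$ |
| $\tanh z_2[l]$ | $A_{jl}$ |
| $\operatorname{sech}^2z_2[l]$ | $W_{jl}\,a[l]$ |
| $\operatorname{sech}^2z_2[l]\,\operatorname{sech}^2z_1[p]$ | $W_{jl}W_{lp}F_1[p]$ |

One of them is at least $(\|E_1\|+\|\Delta\|)/C$ in absolute value. Multiply its basis function by $\operatorname{sech}^2z_4[i]\operatorname{sech}^2z_3[j]$. The coefficient of this product in $E_{k+1}[i']$ is $K_{i'i}W_{ij}$ times the coefficient in the table.

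Since $N(1,k+1)\le C\|K\|$, some entry of $E_{k+1}$ has a coefficient of absolute value at least $N(1,k+1)(\|E_1\|+\|\Delta\|)/C$. Lemma A.11 and (G2) bound the conditional mean of $\Xi$ by $Cw(\zeta_5)$. □

#### A.1.2 On Synchronization

A *free deviation* is a sequence with $\|e_t\|\le2R_0$ and

$$e_{t+1}=W\big(\tanh(z_t+e_t)-\tanh z_t\big).$$

It describes the target run on the same inputs from another state. The identity

$$\tanh(z+x)-\tanh z=\operatorname{sech}^2z\,\frac{\tanh x}{1+\tanh z\tanh x}$$

gives

$$e_{t+1}=J_t(e_t+\rho_t),\qquad\|\rho_t\|\le C\|e_t\|^2.\tag{4}$$

**Lemma A.4 (Linear regime).** *There is a constant $C_0$ with the following property. Suppose that all defects in $[s,t]$ are at most $Y$, that $Y\ge C_0(t-s)$, and that $\|e_s\|N(s,\tau)\le Y^{-2}$ for $s\le\tau<t$. Then $\|e_t\|\le2\|e_s\|N(s,t)$.*

*Proof.* We argue by induction on $t$. By (4), $e_t=\Phi(s,t)e_s+\sum_{s\le\tau<t}\Phi(\tau,t)\rho_\tau$. Each term of the sum has norm at most

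$$4C\,N(\tau,t)\,\|e_s\|^2N(s,\tau)^2\le4C\,Y^{-1}\|e_s\|N(s,t).$$

Take $C_0=4C$. □

Put $R=(\log k)^{2/3}$ and $\ell=\lceil\log^8k\rceil$. Let $\mathcal T$ be the event that all defects in $[1,k+1]$ are at most $k^{100}$ and that $\|\zeta_t\|\le R$ for all $t\le k+1$. By Lemma A.1 and Gaussian tails, $\mathbb P(\mathcal T^c)\le k^{-21}$.

For $3\ell<t\le k+1$, let $D_t$ be the supremum of $\|e_t\|$ over all free deviations started at time $t-3\ell$. It is a function of $\zeta_{t-3\ell},\dots,\zeta_{t-1}$. The next lemma says that contracting all states is almost as likely as contracting infinitesimal deviations.

**Lemma A.5 (From linear to global contraction).** *Let $y\le100\log k$, and let $p$ be the probability that $\log N(s,t)\le y$ for some $s\in[t-2\ell,t-\ell]$. Then*

$$\mathbb P(\log D_t\le y-\log^2k)\ge k^{-o(1)}(p-k^{-15}).$$

*Proof.* Choose such an $s$ for which $G(y)=\mathbb P(\log N(s,t)\le y)\ge p/(\ell+1)$. Put $y'=y-\log^2k<0$ and $Y=\exp((\log k)^{3/4})$. By Lemma A.2(b), the event $\mathcal E=\mathcal T\cap\{\log N(s,t)\le y'\}$ has probability at least $G(y)/2-2k^{-20}$.

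*Step 1: defects are small on much of $\mathcal E$.* For $s<\tau<t$, let

$$\mathcal E_\tau=\{N(s,\tau-1)N(\tau+1,t)\le k^{101}e^{y'},\ \ \|\zeta_{\tau+1}\|\le R\}.$$

By (2), $\mathcal E\subset\mathcal E_\tau\subset\{\log N(s,t)\le y\}$. The event $\mathcal E_\tau$ does not involve $\zeta_{\tau-1}$ or $\zeta_\tau$. By Lemma A.1, the probability that it holds and that a given triple with middle point $\tau$ has defect above $Y$ is at most $e^{C(1+R)}Y^{-1/4}G(y)$.

The sum over the at most $(2\ell+1)^3$ triples in $[s,t]$ is below $G(y)/4$. So with probability at least $G(y)/4-2k^{-20}$, the event $\mathcal E$ holds and all defects in $[s,t]$ are at most $Y$.

*Step 2: entering the linear regime.* On this event, let $s'$ be the largest time in $[s,t]$ with $\log N(s',t)\le y'$. Let $\mathcal F_i$ be the event that $s'$ exists and equals $i$, that all defects in $[i,t]$ are at most $Y$, and that $\|\zeta_i\|\le R$.

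These events are disjoint, they cover the event of Step 1, and $\mathcal F_i$ depends only on $\zeta_i,\zeta_{i+1},\dots$. On $\mathcal F_i$ we have

$$N(i,\tau)\le Y\,N(i,t)/N(\tau,t)\le Y\qquad(i\le\tau\le t).$$

By (4), there is a fixed box such that $\|e_{\tau+1}\|\le\|e_\tau\|/3$ whenever $\zeta_\tau$ lies in it. Let $j=\lceil4\log Y\rceil\le\ell$. By (G1), given $\mathcal F_i$, the $j$ vectors preceding time $i$ all lie in this box with probability at least $C^{-j}e^{-C(1+R)}=k^{-o(1)}$.

In that case every free deviation has $\|e_i\|\le Y^{-3}$. Lemma A.4 then gives $\|e_t\|\le2Y^{-3}N(i,t)\le e^{y'}$. Summing over $i$ proves the lemma. □

**Lemma A.6 (Synchronization).** *Let $S_t=\log N(1,t)$. There is an event $\mathcal G\subset\mathcal T$ of probability at least $1-k^{-10}$ on which, for every free deviation, every $X\ge\log\|e_1\|$ and every $t\le k+1$,*

$$\log\|e_t\|\le S_t+\min\Big(X,\ -\max_{s\le t}S_s\Big)+k^{0.02}.$$

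*Proof.* Fix $t$, and put $\beta_s=\log N(s,t)$ and $\mu_s=\min_{s\le s'\le t}\beta_{s'}$. We explore time backwards along the grid points $\tau=t,t-\ell,t-2\ell,\dots$ that exceed $3\ell$. Define

$$y_\tau=\mu_\tau-\beta_\tau+100\log k,$$

$$\mathcal A_\tau=\Big\{\min_{\tau-2\ell\le s\le\tau-\ell}\log N(s,\tau)\le y_\tau\Big\},\qquad\mathcal B_\tau=\{\log D_\tau\le y_\tau-\log^2k\}.$$

*Step 1: many events $\mathcal A_\tau$ force an event $\mathcal B_\tau$.* The number $y_\tau\le100\log k$ is determined by $\zeta_\tau,\zeta_{\tau+1},\dots$. Let $\mathbb P_\tau$ denote probability given these vectors, and let $\rho=k^{-0.001}$. If $\|\zeta_\tau\|\le R$, then (G1) and Lemma A.5 give

$$\mathbb P_\tau(\mathcal B_\tau)\ge\rho\,\big(\mathbb P_\tau(\mathcal A_\tau)-k^{-14}\big).$$

So the variable $\mathbf 1\{\|\zeta_\tau\|\le R\}\,\mathbf 1_{\mathcal B_\tau^c}\,(1+\rho\mathbf 1_{\mathcal A_\tau})$ has $\mathbb P_\tau$-mean at most $1+k^{-14}$. It is determined by the vectors from time $\tau-3\ell$ on. Its product over the grid points $\tau_0,\tau_0-3\ell,\tau_0-6\ell,\dots$ therefore has mean at most $2$.

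Let $\mathcal G$ be the event that $\mathcal T$ holds and that all these products, for all $t$ and $\tau_0$, are below $(1+\rho)^{k^{0.002}}$. Markov's inequality and a union bound give $\mathbb P(\mathcal G)\ge1-k^{-10}$. We now work on $\mathcal G$.

Let $\tau^*$ be the smallest grid point at which $\mathcal B_\tau$ holds, or $t$ if there is none. At most $3k^{0.002}$ grid points below $\tau^*$ satisfy $\mathcal A_\tau$.

*Step 2: $\mu_{\tau^*}$ is close to $\mu_1$.* Suppose that $\mu_s<\mu_{s+1}$ for some $s\in[\tau-2\ell,\tau-\ell]$. Then $\beta_s\le\mu_\tau$, so

$$\log N(s,\tau)\le\beta_s-\beta_\tau+100\log k\le y_\tau,$$

and $\mathcal A_\tau$ holds. The windows $[\tau-2\ell,\tau-\ell]$ with $\tau<\tau^*$ cover all but $4\ell$ of the times below $\tau^*$. By (2), each backward step lowers $\mu$ by at most $\log k$. Hence

$$\mu_{\tau^*}-\mu_1\le\big(3k^{0.002}(\ell+1)+4\ell\big)\log k\le k^{0.01}.$$

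*Step 3: $\log\|e_t\|\le\mu_{\tau^*}+C$.* If no $\mathcal B_\tau$ holds, this is immediate since $\mu_t=0$. Otherwise, with $\tau=\tau^*$ and $\tau\le s\le t$,

$$\|e_\tau\|\le k^{100}e^{-\log^2k}e^{\mu_\tau-\beta_\tau},\qquad N(\tau,s)\le k^{100}e^{\beta_\tau-\mu_\tau}.$$

Lemma A.4 applies with $Y=k^{100}$ and gives $\|e_t\|\le2\|e_\tau\|e^{\beta_\tau}\le e^{\mu_\tau}$.

*Conclusion.* On $\mathcal T$ we have $\mu_1\le S_t-\max_{s\le t}S_s+100\log k$. Steps 2 and 3 thus give

$$\log\|e_t\|\le S_t-\max_{s\le t}S_s+2k^{0.01}.$$

This proves the lemma if $X+\max_{s\le t}S_s\ge-200\log k$. Otherwise Lemma A.4 applies from time $1$ and gives $\log\|e_t\|\le X+S_t+\log2$. □

#### A.1.3 On Identifiability

A signed permutation matrix $\Pi$ acts by $\Pi P=(\Pi U,\Pi W\Pi^{-1},\Pi b,\Pi v,c)$ and preserves all labels. We may assume that $\mathcal H$ is closed under this action. We say that $P'$ is *aligned* with $P$ if $\|P'-P\|\le\|\Pi P'-P\|$ for all $\Pi$.

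**Lemma A.7 (Large differences are visible).** *For each $\rho>0$ there is $\gamma\in(0,1)$ with the following property. Let $P,P'\in\mathcal H$ be aligned, and run them on the same inputs from drives $q_1,q_1'$ of norm at most $R_0$. If $\|P'-P\|+\|q_1'-q_1\|\ge\rho$, then*

$$\mathbb P\big(o_3o_3'<0,\ |o_3'|>\gamma\big)\ge\gamma.$$

*Proof.* The admissible tuples $(P,P',q_1,q_1')$ form a compact set, and the input density is bounded below on bounded sets. It is therefore enough to find, for each tuple, inputs with $o_3o_3'<0$. Suppose that there are none.

Let $\Omega=\{z:v\cdot\tanh z+c>0\}$, and define $\Omega'$ likewise. We first show that $\Omega+p=\Omega$ forces $p=0$. The boundary of $\Omega$ is non-empty, since $|c|<\|v\|_1$. For $z$ on it, the function $s\mapsto v\cdot\tanh(z+sp)+c$ vanishes at all integers. After clearing denominators it is a real exponential sum, so it vanishes identically.

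Differentiating gives $\sum_iv_ip_i(1-h_i^2)=0$ on an open part of the hyperplane $v\cdot h+c=0$. The quadratic form $\sum_iv_ip_ih_i^2$ therefore vanishes on $v^\perp$. Testing it on vectors supported on two coordinates gives $p_i/v_i+p_j/v_j=0$ for all $i\ne j$. As $d\ge3$, we get $p=0$.

As functions of $x_3$, both scores have non-vanishing gradients, so they change sign at each of their zeros. Our supposition thus implies that, for all $x_1,x_2$,

$$\{x:Ux+q_3\in\Omega\}=\{x:U'x+q_3'\in\Omega'\}.$$

Comparing the translations that preserve these sets gives $\ker U=\ker U'$, so $U'=AU$ with $A$ invertible. Since $\Omega$ has no translation symmetry, $q_3'-Aq_3$ does not depend on $x_1,x_2$. Hence

$$W'\tanh(U'x_2+q_2')=AW\tanh(Ux_2+q_2)+\text{const}.$$

We use the following fact (Sussmann, 1992). If $f_1,\dots,f_j$ are non-constant affine functions, pairwise distinct up to sign, then $1,\tanh f_1,\dots,\tanh f_j$ are linearly independent.

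The columns of $W'$ and $AW$ are non-zero, so $(U',q_2')=(\Pi U,\Pi q_2)$ for a signed permutation $\Pi$. Necessarily $\Pi=A$, so it does not depend on $x_1$. Applying the same fact to the identity $q_2'=\Pi q_2$, as a function of $x_1$, gives

$$q_1'=\Pi q_1,\qquad W'=\Pi W\Pi^{-1},\qquad b'=\Pi b.$$

It follows that $\Omega'=\Pi\Omega$, and the normalization gives $(v',c')=(\Pi v,c)$. Thus $P'=\Pi P$, and alignment forces $P'=P$. Then $\Pi U=U$, so $\Pi=I$ and $q_1'=q_1$. This is a contradiction. □

### A.2 Main Results

Fix the target $P$ and a candidate $P'$, and let $r=\|\theta'-\theta\|$. From now on $e_t=q_t'-q_t$, and $e^{(j)}$ denotes its value at the start of block $j$. Recall that $n=\lfloor T/k\rfloor$, that $d_j=\log N((j-1)k+1,jk+1)\le Ck$, and that $V_H$ is defined by (1).

Let $\Gamma_j=C_1\sum_t(1+\|x_t\|)$, where the sum runs over block $j$. Given the past, $\mathbb E\Gamma_j^2\le Ck^2$, and the exponential moments of $\Gamma_j$ are bounded in terms of $k$. We have

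$$e_{t+1}=W\big(\tanh(z_t+e_t)-\tanh z_t\big)+O\big(r(1+\|x_t\|)\big).$$

As $W$ is invertible, the first term has norm between $e^{-C(1+\|x_t\|)}\|e_t\|$ and $C\|e_t\|$. So for $C_1$ large enough,

$$|d_j|\le\Gamma_j,\qquad e^{-\Gamma_j}(\|e^{(j)}\|+r)\le\|e^{(j+1)}\|+r\le e^{\Gamma_j}(\|e^{(j)}\|+r).\tag{5}$$

The next two propositions are proved for fixed tokens. They follow for every smoothed distribution by integration.

#### A.2.1 Close Candidates

**Proposition A.8 (Close candidates are accurate).** *If $H\ge k^4$, $r\le e^{-H}$ and $\|P'-P\|\le1/k$, then*

$$L(P')\le\mathbb P(V_H>k^{0.1}n)+k/T+o(1).$$

*Proof.* Put $f=k^2-H$ and $X_j=\max(f,\log\|e^{(j)}\|)$, so that $X_1=f$. Within block $j$, number the times from $1$ to $k+1$, and let $S_t$ and $\mathcal G_j$ be as in Lemma A.6. Define the overflow

$$\Theta_j=\Big(X_j+\max_{t\le k+1}S_t\Big)_+.$$

It is at most $Ck$, and at most $\Gamma_j$ if $C_1$ is large enough.

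*Step 1: one block.* On $\mathcal G_j$, the sequence $e_t$ differs from the free deviation with the same initial value by at most $rC^k(1+R)\le e^f$. Using Lemma A.6 on $\mathcal G_j$ and (5) outside it, we obtain

$$X_{j+1}\le\max\big(f+1,\ X_j+d_j-\Theta_j+\omega_j\big),\qquad\omega_j=k^{0.02}+1+3\Gamma_j\mathbf 1_{\mathcal G_j^c}.\tag{6}$$

By Cauchy–Schwarz, $\mathbb E\omega_j\le2k^{0.02}$.

Call a time *bad* if $\|e_t\|>2/k$. On $\mathcal G_j$, Lemma A.6 shows that a bad time satisfies $-k^{0.2}\le X_j+S_t\le\Theta_j$. By distinguishing whether $\Theta_j>k^{0.2}$, we see that the number of bad times in the block is at most

$$k^{0.8}\Theta_j+\#\{t:|X_j+S_t|\le k^{0.2}\}+k\mathbf 1_{\mathcal G_j^c}.\tag{7}$$

Since $X_j$ is determined by the past, Lemma A.2(a) bounds the mean of the last two terms by $Ck^{0.7}$.

*Step 2: total overflow.* Split the blocks into runs, starting a new run at each $j$ with $X_j\le f+1$. Consider a run that starts at $j_0$ and contains a positive overflow, the last one being at $j_1$. Then $X_{j_1}\ge-Ck$, so $j_1>j_0$. Summing (6) gives

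$$\sum_{j_0\le j<j_1}d_j-(H-2k^2)\ \ge\ \sum_{j_0\le j\le j_1}(\Theta_j-\omega_j).$$

Adding over the runs yields $\sum_j\Theta_j\le V_{H-2k^2}+\sum_j\omega_j$.

In an optimal family for $V_{H-2k^2}$, each interval has $\sum d_j\ge H-2k^2$. There are thus at most $Ckn/H$ intervals. Since $H\ge k^4$, this gives $V_{H-2k^2}\le V_H+n$, and therefore

$$\sum_j\Theta_j\le V_H+n+\sum_j\omega_j.$$

Together with (7), this shows that the expected number of bad times in the $n$ blocks, restricted to the event $V_H\le k^{0.1}n$, is at most $Ck^{0.9}n\le Ck^{-0.1}T$.

*Step 3: labels.* At a time that is not bad, a mistake requires $|o_t|\le C(1+\|x_t\|)/k$. This has probability $o(1)$, because the inputs are uniformly tight, $z_t$ has a bounded conditional density, and $|\partial o_t/\partial z_t[1]|$ is bounded below on bounded sets. Finally, fewer than $k$ positions lie outside the blocks. □

#### A.2.2 Distant Candidates

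Let $\gamma$ be given by Lemma A.7 for $\rho=e^{-k^4}$. Let $Z_j$ be the indicator that $o_to_t'<0$ and $|o_t'|>\gamma$ at the third step of block $j$, and put $Z=\sum_jZ_j$.

**Proposition A.9 (Distant candidates are exposed).** *There is $\kappa>0$, depending on $k$ but not on $T$ or $H$, such that for every $P'$ aligned with $P$:*

*(a) if $\|P'-P\|\ge e^{-k^4}$, then $\mathbb P(Z<\gamma n/k)\le e^{-\kappa n}$;*

*(b) if $r\ge e^{-H-1}$, then $\mathbb P(V_H>k^{0.1}n,\ Z<\gamma n/k)\le e^{-\kappa n}$.*

*Proof.* In case (a), each $Z_j$ has conditional mean at least $\gamma$, and Azuma's inequality applies.

For (b), put $X_j=\log(\|e^{(j)}\|+r)\in[-H-1,C]$, and let

$$\xi_j=(d_j-X_{j+1}+X_j)_+$$

be the expansion lost in block $j$. By (5), $\xi_j\le2\Gamma_j$. The expectations below are conditional on the past.

*Small deviation: $X_j\le-k^2$.* Let $E$ be the value at the end of the block of the solution of (3), started from $e^{(j)}$ with $\Delta=\theta'-\theta$. The second derivatives of the block map, with respect to the initial drive and to $\theta$, are at most $C^k(1+\max\|x_t\|)^2\le e^{\Gamma_j}$ for $C_1$ large enough. With $\Xi$ as in Lemma A.3, we thus have

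$$\|e^{(j+1)}-E\|\le e^{\Gamma_j-k^2+X_j},\qquad\|E\|\ge e^{d_j-\Xi+X_j}.$$

If $\Xi+2\Gamma_j\le k^2-1$, then $\|e^{(j+1)}\|\ge\|E\|/2$, so $\xi_j\le\Xi+1$. The complementary event has probability at most $C/k^2$, by Markov's inequality applied to $\Xi$ and to $\Gamma_j^2$. By Cauchy–Schwarz, it contributes at most $C$ to the mean of $\xi_j$. Hence $\mathbb E\xi_j\le C$.

*Large deviation: $X_j>-k^2$.* Here $\mathbb E\xi_j\le Ck$, and Lemma A.7 gives $\mathbb EZ_j\ge\gamma$.

In both cases, $\xi_j-(Ck/\gamma)Z_j$ has conditional mean at most $C$. Its conditional exponential moments are bounded in terms of $k$. The exponential Markov inequality therefore gives, outside probability $e^{-\kappa n}$,

$$\sum_j\xi_j\le(Ck/\gamma)Z+(C+1)n.$$

For any interval $I$, telescoping gives $\sum_{j\in I}d_j\le H+C+\sum_{j\in I}\xi_j$. So $V_H\le\sum_j\xi_j+Cn$. If moreover $Z<\gamma n/k$, then $V_H\le Cn<k^{0.1}n$. □

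#### A.2.3 Proof of Theorem 3.1

It suffices to obtain $L(P')\le3\varepsilon$ for $\varepsilon<1$. Fix $k$ so large that the term $o(1)$ of Proposition A.8 is at most $\varepsilon$. This fixes $\gamma$ and $\kappa$. Put $\eta=\varepsilon\gamma/(32k^2)$, and let $T_0\ge k/\varepsilon$ be large in terms of these quantities.

*Short sequences.* Let $T<T_0$. For each $t\le T$, the map $y_t^{P'}$ is computed by a feedforward sigmoidal architecture of bounded size. Such a class has bounded VC dimension (Karpinski and Macintyre, 1997). Uniform convergence and a union bound over $t$ give $L\le\widehat L+\varepsilon$ on $\mathcal H$, with probability $1-\delta$, for a suitable $M$.

*Long sequences.* Let $T\ge T_0$. Let $H$ be the smallest integer with

$$H\ge k^4\qquad\text{and}\qquad\mathbb P_{\mathcal D}(V_H>k^{0.1}n)\le\varepsilon.$$

It exists because $V_H=0$ for $H\ge CT$. By symmetry we only need to consider candidates aligned with $P$. Let $\mathcal F$ be the set of those with $\|P'-P\|\ge e^{-k^4}$ or $r\ge e^{-H}$. By Proposition A.8, the others have $L(P')\le3\varepsilon$. It remains to show that $\widehat L>\eta$ on all of $\mathcal F$.

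If $H>k^4$, let $\mathcal S=\{V_{H-1}>k^{0.1}n\}$. If $H=k^4$, let $\mathcal S$ be the sure event; every member of $\mathcal F$ then falls under Proposition A.9(a). In both cases $\mathbb P(\mathcal S)>\varepsilon$, and

$$\mathbb P(\mathcal S,\ Z<\gamma n/k)\le e^{-\kappa n}\qquad\text{for each }P'\in\mathcal F.\tag{8}$$

The event $\mathcal S'=\mathcal S\cap\{\max_t\|x_t\|\le T\}$ has probability at least $\varepsilon/2$. So outside probability $e^{-\varepsilon m/16}$, at least $\varepsilon m/4$ training sequences belong to $\mathcal S'$.

On these sequences, every score is an $e^{CT}$-Lipschitz function of the parameters. Choose a $\gamma e^{-CT}$-net of $\mathcal F$, contained in $\mathcal F$, with at most $e^{C'T}$ points. It does not depend on the sample.

By (8), the probability that some net point has $Z<\gamma n/k$ on at least $\varepsilon m/8$ training sequences of $\mathcal S$ is at most

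$$e^{C'T}\,2^m\,e^{-\kappa n\varepsilon m/8}.$$

Since $n\ge T/(2k)$, this is at most $e^{-m}$ once $T_0$ and $m$ exceed constants independent of $T$.

Outside these two events, every net point has $Z\ge\gamma n/k$ on at least $\varepsilon m/8$ sequences of $\mathcal S'$. Its mistakes counted by $Z$ have margin larger than $\gamma$, so every candidate that it covers makes them too. Hence, on all of $\mathcal F$,

$$\widehat L\ge\frac{\varepsilon}{8}\cdot\frac{\gamma n}{kT}\ge2\eta.$$

Finally, $e^{-\varepsilon m/16}+e^{-m}\le\delta$ for a suitable $M$. □

#### A.2.4 Proof of Theorem 3.2

In this proof, expectations include the tokens.

*Step 1: an expanding network.* The function $\psi(x)=\sum_{i\in\mathbb Z}(-1)^i\operatorname{sech}^2(x-3i)$ is analytic near the real line and $6$-periodic, and $\psi(0)>0$. So the mean $\bar\psi$ of $\log|\psi|$ over a period is finite. Fix a multiple $K$ of $3$ with $\log K+\bar\psi\ge3$.

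Index the neurons by $|i|\le p$, with $u=d=2p+1$, and let $\mathbf 1$ be the all-ones vector. Set

$$\alpha_i=(-1)^i,\qquad b_i=-3i,\qquad U=I,\qquad W=K\mathbf 1\alpha^\top,\qquad a_t=K\tau_t\mathbf 1,$$

where the $\tau_t$ are i.i.d. uniform on $[-1,1]$. For any vector $E$,

$$\Phi(1,j+1)E=K\mathbf 1\,(\alpha\cdot\Lambda_1E)\prod_{t=2}^{j}\chi_t,\qquad\chi_t=K\sum_{|i|\le p}(-1)^i\operatorname{sech}^2\big(K(s_t+\tau_t)-3i+\sigma g_t[i]\big),$$

where $s_t=\alpha\cdot h_{t-1}$.

If analytic functions converge uniformly on a complex neighbourhood of an interval to a non-zero limit, their log-moduli converge in $L^1$ on the interval, as one sees by factoring out the zeros. Also, $K\tau_t$ is uniform over a whole number of periods of $\psi$. We can therefore choose $p$, and then $\iota\in(0,1/d)$, so that the mean of $\log|\chi_t|$ over $\tau_t$ is at least $2$ whenever $|s_t|\le2$ and $\|\sigma g_t\|\le\iota$.

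An alternating sum of an odd number of monotone terms in $[-1,1]$ lies in $[-1,1]$. So for $t\ge3$ we have $|s_t|\le2$ whenever $\|\sigma g_{t-1}\|\le\iota$, whatever the initial drive.

As $\sigma\to0$, these conditions on the noise fail with probability $O(\sigma^2)$. By Lemma A.10, $\log|\chi_t|$ has second moment $O(\log^2(1/\sigma))$. We can thus fix $\sigma$ such that $\mathbb E\log|\chi_t|\ge1$ for all $t\ge3$.

By the same lemma, the logarithms of $|\alpha\cdot\Lambda_1E|$ and $|\chi_2|$ have means bounded below, uniformly over unit vectors $E$ and bounded initial drives. Hence for some $k_0$, uniformly in the same sense,

$$\mathbb E\log\|\Phi(1,k_0+1)E\|\ge2.\tag{9}$$

*Step 2: non-degeneracy.* For nearby parameters, apply Lemma A.10 once per time step. Outside probability $O(\sqrt\rho)$, each entry of $\Phi(1,k_0+1)E$ is at least $\rho^{k_0}$ times each of its monomials in absolute value. As $W$ has no zero entry, the logarithm in (9) is therefore bounded in $L^2$. Its mean is thus continuous in $(\theta,q_1,E)$.

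So (9) holds with $1$ in place of $2$ on a neighbourhood. This neighbourhood contains a closed ball of parameters $\theta$ on which $U$ and $W$ are invertible and $W$ has no zero entry. Adding a fixed non-degenerate readout defines $\mathcal H$. We take the ball so small that any two of its points are aligned.

*Step 3: many distinct networks.* Let $k$ be a large multiple of $k_0$. The Markov property gives $\mathbb Ed_j\ge k/k_0$. Since $d_j\le Ck$, we have $\sum_jd_j\ge kn/(2k_0)$ with probability at least $1/C$. On that event, $H=kn/(4k_0)$ satisfies $V_H\ge H>k^{0.1}n$.

By Proposition A.9(b), for large $T$, any two networks of $\mathcal H$ at distance at least $e^{-H}$ disagree on an expected fraction at least $\varepsilon_0>0$ of the positions. The ball contains at least $e^{\kappa_0T}$ networks that are pairwise so separated. We take them as targets. Expected disagreement is a pseudometric, so a predictor has loss below $\varepsilon_0/2$ for at most one of them.

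For (a), fix the inputs and the randomness of the learner. It then has at most $2^{\kappa_0T/2}$ possible outputs. Its success probability for a uniformly chosen target is at most $2^{\kappa_0T/2}e^{-\kappa_0T}\le1/2$.

For (b), the sets $\{L<\varepsilon_0/2\}$ of the different targets are disjoint, so one of them has prior mass at most $e^{-\kappa_0T}$. By Markov's inequality, $\mathcal Q$ gives it mass at least $1/2$. The data processing inequality yields $KL(\mathcal Q\|\pi)\ge\kappa_0T/2-\log2$. □

### A.3 Technical Results

**Lemma A.10 (Cancellation is rare).** *For real $\alpha,\beta$ and $0<\rho\le1/2$, the set*

$$\{z\in\mathbb R:\ |\alpha\operatorname{sech}^2z+\beta|<\rho\,|\alpha|\operatorname{sech}^2z\}$$

*has length $O(\sqrt\rho)$, with an absolute constant.*

*Proof.* On this set, $\operatorname{sech}^2z$ lies between $|\beta/\alpha|/(1+\rho)$ and $|\beta/\alpha|/(1-\rho)$. So $\log\cosh z$ lies in an interval of length $O(\rho)$. The function $\log\cosh$ is even, convex, and equivalent to $z^2/2$ at $0$. The preimage of such an interval therefore has length $O(\sqrt\rho)$. □

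**Lemma A.11 (Integrable logarithm).** *Consider the functions on $\mathbb R^j$ spanned by the products, over the coordinates $x$, of one of the factors*

$$1,\quad\tanh x,\quad\operatorname{sech}^2x,\quad x,\quad x\tanh x,\quad x\operatorname{sech}^2x.$$

*If $\varphi$ has a coefficient of absolute value at least $1$ in this basis, then $\int\log_+(1/|\varphi(\zeta)|)\,e^{-\|\zeta\|^2/A}\,d\zeta$ is bounded in terms of $j$ and $A$ only.*

*Proof.* Let $j=1$. The function $g=\varphi\cosh^2$ is a combination of $e^{ix}$ and $xe^{ix}$ with $i\in\{0,\pm2\}$. It thus solves a fixed linear differential equation of order $6$ with constant coefficients.

It follows that $(g,g',\dots,g^{(5)})$ has norm at least $e^{-C(1+|x|)}$, and changes by at most a tenth of its norm on an interval of length $1/C$. On each such interval, one of these derivatives stays above $\mu=e^{-C(1+|x|)}$ in absolute value.

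If $|g^{(i)}|\ge\mu$ on an interval and $i\ge1$, the classical sublevel set estimate bounds the length of $\{|g|\le\rho\}$ by $C(\rho/\mu)^{1/i}$. The case $i=0$ is immediate. So the integral of $\log_+(1/|\varphi|)$ over each interval is at most $C(1+|x|)$. Summing against the Gaussian weight proves the case $j=1$.

For $j>1$, expand $\varphi$ in the last variable. One of its coefficients is a function $\varphi_0$ of the other variables that satisfies the hypothesis. We have

$$\log_+\frac1{|\varphi|}\le\log_+\frac{|\varphi_0|}{|\varphi|}+\log_+\frac1{|\varphi_0|}.$$

The first term is handled by the case $j=1$, and the second by induction. □
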